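# The essential spectrum and strong convergence of a general composite iterative method for almost every anchor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung's general composite iterative method minimizes $\frac{\mu}{2}\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$ over the common solutions of an equilibrium problem, a variational inequality and countably many fixed point problems. Here $h'=\gamma f$ for a $k$-contraction $f$, and $\gamma$ is so small that the objective is strongly convex. We determine how large $\gamma$ may be if convergence is required only for most anchors $u$. Assume that $A$ is self-adjoint and that the relaxation parameters stay away from $0$ and $1$. If $\gamma k<1+\mu\min\sigma_{\rm ess}(A)$, then every bounded sequence of iterates converges strongly to a stationary point, unless $u$ lies in a meagre set of codimension at least one. The objective may be nonconvex, and the bound on the codimension is sharp. If $\gamma k\ge 1+\mu\min\sigma_{\rm ess}(A)$, then there are a problem and a starting point such that, for every anchor, the iterates are bounded and do not converge strongly. In $\mathbb R^m$, $m\ge2$, there is no restriction on $\gamma$, and outside a set of anchors of dimension at most $m-\frac54$ the cluster set of a bounded sequence of iterates is a point or a line segment.

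**2020 Mathematics Subject Classifications:** 47H09; 47J25; 49J40; 90C26; 28A78.

**Keywords:** generalized mixed equilibrium problem, nonexpansive mapping, nonconvex optimization, potential function, essential spectrum, Hausdorff measure

## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:H\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C. \tag{1.1}$$

Its solution set is $GMEP(\Theta,\varphi,B)$. For $\Theta=0$ and $\varphi=0$, this is the solution set $VI(C,B)$ of a variational inequality.

Let $F,B$ be inverse-strongly monotone, let $T_1,T_2,\dots$ be nonexpansive, and put

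$$\Omega=\bigcap_{n\ge1}\operatorname{Fix}(T_n)\cap VI(C,F)\cap GMEP(\Theta,\varphi,B).$$

We consider the problem

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x). \tag{OP}$$

Here $A$ is a bounded self-adjoint operator with $A\ge\bar\gamma I$, $\bar\gamma>0$, the mapping $f$ is a contraction with constant $k$, and $h$ is a potential for $\gamma f$, that is, $h'=\gamma f$. We call $u$ the *anchor*.

In 2006, Marino and Xu [2] introduced an iterative method for problems of this kind over the fixed point set of one mapping. In 2009, Yao et al. [3] treated the form (OP) with equilibrium constraints. In 2011, Jung [4] proposed the composite scheme

$$\begin{cases}\Theta(u_n,y)+\langle Bx_n,y-u_n\rangle+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(u_n-\lambda_nFu_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nFy_n),\end{cases}\tag{IS}$$

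where $u_n\in C$. He proved strong convergence to the solution of (OP) for $\gamma k<(1+\mu)\bar\gamma$, where $\bar\gamma<1$. In this range the objective is strongly convex, all anchors behave alike, and the potential serves only to describe the limit. We ask the following question.

*If $\gamma f$ has a potential, for which $\gamma$ does (IS) converge strongly for almost every anchor?*

Several results are available without convexity. Iiduka [5] treated nonmonotone variational inequalities over fixed point sets in Euclidean space, under an assumption on the decay of the residuals of the generated sequence. Other methods rely on a Minty solution; see, for example, [6]. Benaïm, Hofbauer and Sorin [7] and Davis et al. [8] obtained stationarity of cluster points for finite-dimensional methods with vanishing steps from a Sard property. Typical linear perturbations were studied by Spingarn and Rockafellar [9] for smooth programs, by Drusvyatskiy and Lewis [10] for convex and lower-$C^2$ functions, and by Drusvyatskiy, Ioffe and Lewis [11] for semialgebraic problems. These results do not cover (IS). Its constraint set is an arbitrary closed convex set in a Hilbert space, and its iterates are infeasible, with no error bound for their distance from $\Omega$.

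In this article, we show that the answer is determined by the number

$$\theta=1+\mu\min\sigma_{\rm ess}(A),$$

where $\theta=\infty$ if $\dim H<\infty$. We assume that $\beta_n$ stays away from $0$ and $1$.

- If $\gamma k<\theta$, then bounded iterates converge strongly to a stationary point of (OP) for all anchors outside a meagre set of codimension at least one (Theorem 3.1). Codimension one occurs (Example 3.1).
- If $\gamma k\ge\theta$, then there are data for which the iterates are bounded and no anchor gives strong convergence (Theorem 3.2).
- If $\gamma k<\theta$, then cluster sets which extend in several directions occur only for still smaller sets of anchors (Theorem 3.3).

The proofs use several known ideas. The Moreau envelope serves as a Lyapunov function, as in Davis and Drusvyatskiy [12], and the level-crossing argument is of the type used in [7,8]. The reduction to finitely many variables is in the spirit of Smale [13] and Amann [14]. The counterexample moves a vector through a sequence of planes, an idea going back to Genel and Lindenstrauss [15]. Theorem 3.3 is a nonconvex relative of the theorem of Anderson and Klee [16] on singular points of convex functions. The additional ingredients are a compactness argument which needs no error bound, a construction which handles all anchors at once, and a counting argument on two scales.

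## 2 Preliminaries and lemmas

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. The letter $M$ denotes constants which may change from line to line. We use the demiclosedness principle [17]: if $T$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.

The following hypotheses are in force.

**(H1)** The function $\varphi$ is convex and lower semicontinuous. The bifunction satisfies $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y_x\in C$ such that
$$\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\tfrac1r\langle y_x-z,z-x\rangle<0$$
for all $z\in C$ outside a bounded set.

**(H2)** The mappings $F,B:H\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively. The nonexpansive mappings $T_n:H\to H$ converge to $T$ uniformly on bounded sets, $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)$, and $\Omega\ne\emptyset$.

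**(H3)** We have $\mu,\gamma>0$. The operator $A$ is bounded and self-adjoint, with $A\ge\bar\gamma I$ and $\bar\gamma>0$. The mapping $f:H\to H$ is a $k$-contraction, and $h'=\gamma f$.

**(C1)** $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**(C2)** The sequences $\{\beta_n\}$, $\{\lambda_n\}$ and $\{r_n\}$ lie in compact subintervals of $(0,1)$, $(0,2\alpha)$ and $(0,2\beta)$, respectively.

In [4], the mappings are defined on $C$, and the assumption $C\pm C\subset C$ makes $C$ a closed subspace. That setting is included by replacing $H,F,B$ with $C,P_CF,P_CB$. The condition

$$\sum_n\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }D, \tag{2.1}$$

also assumed there, implies uniform convergence on bounded sets.

Put $\bar A=I+\mu A$. Up to an additive constant, the objective of (OP) and its gradient are

$$g_u(x)=\tfrac12\langle\bar Ax,x\rangle-h(x)-\langle u,x\rangle,\qquad G_ux=\bar Ax-\gamma f(x)-u.$$

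The gradient has Lipschitz constant $L=\|\bar A\|+\gamma k$. The set of *stationary points* of (OP) is the closed set

$$\Sigma(u)=\{z\in\Omega:\langle G_uz,y-z\rangle\ge0\ \text{for all }y\in\Omega\}.$$

**Lemma 2.1** ([1]) *For $r>0$ and $x\in H$, there is exactly one point $z=S_rx\in C$ such that*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $S_r$ is firmly nonexpansive.*

Set $J_r=S_r(I-rB)$ and $W_\lambda=P_C(I-\lambda F)$. Their fixed point sets are $GMEP(\Theta,\varphi,B)$ and $VI(C,F)$. They are nonexpansive for $r\le2\beta$ and $\lambda\le2\alpha$. In particular, $\Omega$ is closed and convex. The first line of (IS) says that $u_n=J_{r_n}x_n$.

**Lemma 2.2** *Let $r,s\in(0,2\beta)$, $x\in H$ and $p\in\Omega$. Then*
$$\|J_rx-p\|^2\le\|x-p\|^2-\tfrac12\min\{1,2\beta/r-1\}\|x-J_rx\|^2$$
*and $\|x-J_sx\|\le(1+s/r)\|x-J_rx\|$. The same holds for $W_\lambda$, with $\alpha$ in place of $\beta$.*

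*Proof* Put $a=x-J_rx$, $b=x-J_sx$ and $w=r(Bx-Bp)$. Firm nonexpansiveness gives
$$\|J_rx-p\|^2\le\|x-p-w\|^2-\|a-w\|^2\le\|x-p\|^2-(2\beta/r-1)\|w\|^2-\|a-w\|^2,$$
and the first claim follows. Adding the inequalities which define $J_rx$ and $J_sx$, each tested at the other point, gives $\langle a/r-b/s,b-a\rangle\ge0$. Hence $\|b\|^2/s\le(1/r+1/s)\|a\|\|b\|$. The statements for $W_\lambda$ are the case $\Theta=0$, $\varphi=0$. □

**Lemma 2.3** *Suppose that $C$ is bounded, or that $\gamma\|f(x)\|\le b\|x\|+M$ on $H$ for some $b<1+\mu\bar\gamma$. Then every sequence generated by* (IS) *is bounded. In particular, this holds if $f$ is bounded.*

*Proof* Fix $p\in\Omega$ and note that $\|x_{n+1}-p\|\le\|y_n-p\|$. In the first case, $\|y_n-p\|\le M+\alpha_n\gamma k\|x_n-p\|$. In the second case, $\|I-\alpha_n\bar A\|\le1-\alpha_n(1+\mu\bar\gamma)$ for large $n$, and so
$$\|y_n-p\|\le\big(1-\alpha_n(1+\mu\bar\gamma-b)\big)\|x_n-p\|+M\alpha_n.$$
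Either estimate gives boundedness by induction. □

We call a finite-dimensional subspace $V$ *admissible* if $\bar A-\gamma kI+\kappa P_V\ge\eta I$ for some $\kappa,\eta>0$. In that case,

$$\langle G_ux-G_uy,x-y\rangle\ge\eta\|x-y\|^2-\kappa\|P_V(x-y)\|^2. \tag{2.2}$$

**Lemma 2.4** *Let $\gamma k<\theta$. The span $V_0$ of the eigenvectors of $\bar A$ with eigenvalues at most $\gamma k$ is admissible, and so is every finite-dimensional subspace containing $V_0$. Every dense subspace of $H$ contains an admissible subspace.*

*Proof* Below $\theta$, the spectrum of $\bar A$ consists of isolated eigenvalues of finite multiplicity. Thus $\dim V_0<\infty$, and $\bar A\ge(\gamma k+\eta)I$ on $V_0^\perp$ for some $\eta\in(0,1]$. We may take $\kappa=\gamma k$. Enlarging $V$ increases $P_V$. Finally, a small perturbation of a basis of $V_0$ spans a subspace $V$ of a given dense subspace with $\|P_V-P_{V_0}\|<\eta/(2\kappa)$. □

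The next lemma follows from Eilenberg's inequality [18, 2.10.25], applied on balls.

**Lemma 2.5** *If $\Psi:\mathbb R^m\to\mathbb R^m$ is Lipschitz and $1\le i\le m$, then $\{v:\mathcal H^i(\Psi^{-1}(v))>0\}$ has $\sigma$-finite $\mathcal H^{m-i}$ measure.*

**Lemma 2.6** *Let $V$ be admissible, $P=P_V$ and $u_0\in H$.*

(1) *There is a Lipschitz mapping $R:H\to\Omega$ such that $z\in\Sigma(u)$ if and only if $z=R(u+\kappa Pz)$.*

(2) *For $\xi\in V$, put $Z(\xi)=R(u_0+\xi)$ and $\Psi(\xi)=\xi-\kappa PZ(\xi)$. Then $\Sigma(u_0+v)=Z(\Psi^{-1}(v))$ for $v\in V$. A point $z\in\Sigma(u_0+v)$ corresponds to $\xi=v+\kappa Pz$.*

(3) *The function $c(\xi)=g_{u_0+\Psi(\xi)}(Z(\xi))$ satisfies*
$$\big|c(\xi')-c(\xi)+\langle\Psi(\xi')-\Psi(\xi),PZ(\xi)\rangle\big|\le M\|\xi'-\xi\|^2. \tag{2.3}$$

*Proof* By (2.2), the Lipschitz mapping $G_w+\kappa P$ is $\eta$-strongly monotone. Let $R(w)$ be the unique solution of its variational inequality on $\Omega$. Then $R$ is $1/\eta$-Lipschitz, and (1) and (2) follow from the definitions.

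For (3), write $z,z'$ and $v,v'$ for the values of $Z$ and $\Psi$ at $\xi,\xi'$. Since $z$ is stationary for the anchor $u_0+v$,
$$c(\xi')+\langle v'-v,z'\rangle=g_{u_0+v}(z')\ge c(\xi)-\tfrac L2\|z'-z\|^2.$$
Interchanging the two points gives $c(\xi')-c(\xi)+\langle v'-v,z\rangle\le\frac L2\|z'-z\|^2$. As $v'-v\in V$ and $Z,\Psi$ are Lipschitz, these two inequalities imply (2.3). □

## 3 Main results

We begin with the range below the threshold. The exceptional set in the following theorem depends only on $\bar A$, $\gamma f$ and $\Omega$. It is independent of the starting point, the control sequences and the mappings used to describe $\Omega$.

**Theorem 3.1** *Assume* (H1)–(H3), (C1), (C2) *and $\gamma k<\theta$. Let*
$$E=\{u\in H:\mathcal H^1(\Sigma(u))>0\}.$$

(a) *If $u\notin E$ and the sequence $\{x_n\}$ generated by* (IS) *is bounded, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the same point of $\Sigma(u)$.*

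(b) *For every admissible subspace $V$ of dimension $m\ge1$ and every $u_0\in H$, the set $E\cap(u_0+V)$ has $\sigma$-finite $\mathcal H^{m-1}$ measure.*

(c) *The set $E$ is a meagre $F_\sigma$ set. If $H$ is separable, then $E$ is null for every nondegenerate Gaussian measure.*

*Proof* Fix an admissible subspace $V$ of dimension $m\ge1$. In Steps 1–3, the anchor $u$ is arbitrary and $\{x_n\}$ is bounded. We write $G=G_u$, $g=g_u$ and
$$z_n=W_{\lambda_n}u_n,\qquad w_n=W_{\lambda_n}y_n,\qquad a_n=\alpha_{n+1}.$$
Since $\Omega\neq\emptyset$, all the sequences occurring in (IS) are bounded.

**Step 1:** We derive a basic inequality. Put
$$D_n=\|y_n-w_n\|+\|y_n-T_nw_n\|+\|x_{n+1}-u_{n+1}\|+\|u_{n+1}-z_{n+1}\|.$$
For $p\in\Omega$, we have
$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|y_n-p\|^2+\beta_n\|w_n-p\|^2-\beta_n(1-\beta_n)\|y_n-T_nw_n\|^2.$$
Together with Lemma 2.2 and (C2), this gives a constant $c_1>0$ such that
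$$\|T_{n+1}z_{n+1}-p\|^2\le\|y_n-p\|^2-2c_1D_n^2.$$
Moreover, $\|x_{n+1}-y_n\|\le D_n$ and $\|z_{n+1}-w_n\|\le D_n$. Hence
$$\|T_{n+1}z_{n+1}-y_n\|\le2D_n+t_n,\qquad t_n:=\|T_{n+1}w_n-T_nw_n\|\to0.$$
It follows that $y_{n+1}=T_{n+1}z_{n+1}-a_n(Gy_n+\zeta_n)$, where $\|\zeta_n\|\le M(D_n+t_n)$. We expand the square and use $Ma_nD_n\le c_1D_n^2+M^2a_n^2/(4c_1)$ to obtain

$$\|y_{n+1}-p\|^2\le\|y_n-p\|^2-c_1D_n^2-2a_n\langle Gy_n,y_n-p\rangle+a_n\varepsilon_n. \tag{3.1}$$

Here $\varepsilon_n\to0$, and one sequence $\{\varepsilon_n\}$ serves all $p$ in a given bounded subset of $\Omega$. In particular, for such $p$,

$$\|y_l-p\|^2\le\|y_n-p\|^2+M\sum_{i=n}^{l-1}a_i,\qquad l\ge n. \tag{3.2}$$

We also record that

$$n_j\to\infty,\quad D_{n_j}\to0,\quad y_{n_j}\rightharpoonup z\qquad\Longrightarrow\qquad z\in\Omega. \tag{3.3}$$

Indeed, along these indices, Lemma 2.2 and (H2) show that $y_n-W_{\lambda_1}y_n$, $x_{n+1}-J_{r_1}x_{n+1}$ and $y_n-Ty_n$ tend to zero. So does $x_{n+1}-y_n$, and the demiclosedness principle applies.

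**Step 2:** We show that $\{y_n\}$ is relatively compact and that its cluster set $\Gamma$ is a connected subset of $\Omega$.

Let $\Omega_0$ be the intersection of $\Omega$ with a closed ball which contains $\{y_n\}$ and meets $\Omega$. Define
$$\chi=\sup_{n_j\to\infty}\ \inf_{p\in\Omega_0}\ \liminf_{j\to\infty}\|y_{n_j}-p\|^2.$$
We claim that $\chi=0$. Fix $\tau\in(0,1)$; the constants $M$ in this step do not depend on $\tau$. Choose $n_j\to\infty$ with

$$\liminf_j\|y_{n_j}-p'\|^2>\chi-\tau^2\quad\text{for all }p'\in\Omega_0. \tag{3.4}$$

This property passes to subsequences. For large $j$, let $m_j<n_j$ be the largest index with $\sum_{i=m_j}^{n_j-1}a_i\ge\tau$. Then $m_j\to\infty$, and these sums tend to $\tau$. By the definition of $\chi$, after passing to a subsequence there is $p\in\Omega_0$ with
$$\|y_{m_j}-p\|^2<\chi+\tau^2,\qquad\|y_{n_j}-p\|^2>\chi-\tau^2.$$
The total decrease between these indices is less than $2\tau^2$. Hence some $k_j\in[m_j,n_j)$ satisfies
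$$\|y_{k_j}-p\|^2-\|y_{k_j+1}-p\|^2\le2\tau a_{k_j}.$$
From (3.1), we obtain

$$D_{k_j}\to0,\qquad\limsup_j\langle Gy_{k_j},y_{k_j}-p\rangle\le\tau. \tag{3.5}$$

We may assume that $y_{k_j}\rightharpoonup z$ and $\|y_{k_j}-z\|^2\to\delta$. By (3.3), $z\in\Omega_0$. Apply (3.2) from $k_j$ to $n_j$ with the point $z$, and use (3.4). Then apply (3.2) from $m_j$ to $k_j$ with the point $p$. This gives
$$\delta\ge\chi-M\tau,\qquad\delta+\|z-p\|^2\le\chi+M\tau.$$
Thus $\|z-p\|^2\le M\tau$. Since $P_V$ has finite rank, (2.2) and (3.5) yield
$$\tau\ge\eta\delta-\kappa\|z-p\|^2+\langle Gp,z-p\rangle\ge\eta\chi-M\sqrt\tau.$$
Letting $\tau\to0$ proves the claim.

Consequently, for every $\varepsilon>0$, every subsequence of $\{y_n\}$ has a further subsequence in a ball of radius $\varepsilon$ centered in $\Omega$. A diagonal argument shows that $\{y_n\}$ is relatively compact and that $d(y_n,\Omega)\to0$. Taking $p=P_\Omega y_n$ in (3.1) now gives $D_n\to0$ and $y_{n+1}-y_n\to0$. A relatively compact sequence whose increments tend to zero has a connected cluster set. Since $D_n\to0$, the sequences $\{x_n\}$ and $\{u_n\}$ are also relatively compact, with the same cluster set $\Gamma$.

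**Step 3:** We show that if $g(\Sigma(u))$ has empty interior, then $\Gamma\subset\Sigma(u)$ and $g$ is constant on $\Gamma$.

Define
$$\Phi(x)=\min_{p\in\Omega}\Big\{g(p)+\frac{L+1}2\|x-p\|^2\Big\}.$$
The function being minimized is strongly convex. Its minimizer $\pi(x)$ is a Lipschitz function of $x$, and so $\Phi$ is continuous. We have $\pi(x)=x$ exactly when $x\in\Sigma(u)$, and then $\Phi(x)=g(x)$.

Put $p_n=\pi(y_n)$. Testing the optimality condition for $p_n$ at $P_\Omega y_n$, and using $d(y_n,\Omega)\to0$, gives
$$\langle Gp_n,y_n-p_n\rangle\ge(L+1)\|y_n-p_n\|^2-o(1).$$
Therefore $\langle Gy_n,y_n-p_n\rangle\ge\|y_n-p_n\|^2-o(1)$. We use $p_n$ as a competitor in $\Phi(y_{n+1})$ and apply (3.1) to get

$$\Phi(y_{n+1})\le\Phi(y_n)-(L+1)a_n\big(\|y_n-p_n\|^2-\varepsilon_n'\big),\qquad\varepsilon_n'\to0. \tag{3.6}$$

Suppose that $\Phi(y_n)$ does not converge. Choose $t\notin g(\Sigma(u))$ strictly between its lower and upper limits. There are infinitely many $n$ with $\Phi(y_n)<t\le\Phi(y_{n+1})$, and at these indices (3.6) forces $\|y_n-p_n\|^2<\varepsilon_n'$. By Step 2, a subsequence of these $y_n$ converges to a point $z$ with $\pi(z)=z$ and $\Phi(z)=t$. This is a contradiction, so $\Phi(y_n)$ converges.

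Now let $y_{n_j}\to z$ and $\tau>0$. Let $l_j$ be the least index with $\sum_{i=n_j}^{l_j-1}a_i\ge\tau$. Summing (3.6) gives
$$\sum_{i=n_j}^{l_j-1}a_i\|y_i-p_i\|^2\to0.$$
Hence there are $k_j\in[n_j,l_j)$ with $y_{k_j}-p_{k_j}\to0$. Any cluster point $z'$ of $\{y_{k_j}\}$ lies in $\Sigma(u)$, and $\|z'-z\|^2\le M\tau$ by (3.2). Since $\tau$ is arbitrary, $z\in\Sigma(u)$. Finally, $g(z)=\Phi(z)=\lim_n\Phi(y_n)$.

**Step 4:** We prove (a) and (b). Let $u\notin E$. Since $g$ is Lipschitz on bounded sets, $g(\Sigma(u))$ has Lebesgue measure zero. By Steps 2 and 3, $\Gamma$ is a connected subset of $\Sigma(u)$. Hence $\operatorname{diam}\Gamma\le\mathcal H^1(\Gamma)=0$, and (a) follows.

If $u_0+v\in E$ with $v\in V$, then $\mathcal H^1(\Psi^{-1}(v))>0$ by Lemma 2.6(2). Thus Lemma 2.5 gives (b).

**Step 5:** We prove (c). Let $\Sigma_N(u)=\{z\in\Sigma(u):\|z\|\le N\}$. Suppose that $u^{(j)}\to u$ and $z^{(j)}\in\Sigma_N(u^{(j)})$. A subsequence of $\{P_Vz^{(j)}\}$ converges. By Lemma 2.6(1), the corresponding subsequence of $\{z^{(j)}\}$ converges to a point of $\Sigma_N(u)$.

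It follows that every open cover of $\Sigma_N(u)$ covers $\Sigma_N(u')$ for all $u'$ near $u$. Hence the Hausdorff content $\mathcal H^1_\infty(\Sigma_N(u))$ is upper semicontinuous in $u$, and
$$E=\bigcup_{N\ge1}\{u:\mathcal H^1_\infty(\Sigma_N(u))\ge1/N\}$$
is a countable union of closed sets. By (b), each of them has empty interior.

Let $\nu$ be a nondegenerate Gaussian measure. Its Cameron–Martin space is dense, so by Lemma 2.4 it contains an admissible subspace $V\neq\{0\}$. By (b) and Fubini's theorem, $\int_V\nu(E-v)\,dv=0$. The translates of $\nu$ by vectors of $V$ are equivalent to $\nu$, and therefore $\nu(E)=0$. □

At the threshold itself, the set of good anchors can already be empty.

**Theorem 3.2** *Let $A,\mu,\gamma$ be as in* (H3), *let $k\in(0,1)$, and suppose that $\gamma k\ge\theta$. Let the control sequences satisfy* (C1) *and* (C2). *Take $C=H$, $\Theta=0$, $\varphi=0$ and $F=B=0$. There exist a $k$-contraction $f$ with a potential, linear nonexpansive mappings $T_n$ satisfying* (H2) *and* (2.1), *and a point $x_1$ such that, for every $u\in H$, the sequence $\{x_n\}$ generated by* (IS) *is bounded and does not converge strongly.*

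*Proof* **Step 1:** We construct the data. Let $U$ be the closed unit ball and put $f=(\theta/\gamma)P_U$. This is a $k$-contraction, and $\gamma f$ has the potential $\frac\theta2(\|x\|^2-d(x,U)^2)$.

For $l\ge1$, choose an integer $N_l>2^{l+1}$ with
$$\sum_{n=2^{l+1}}^{N_l-1}\alpha_n\ge8^l,$$
and put $\delta_l=8^{-l}/N_l$. Since $\theta\in\sigma_{\rm ess}(\bar A)$, Weyl's criterion gives an orthonormal sequence $\{e_l\}$ with $\|\bar Ae_l-\theta e_l\|\le\delta_l$. Define $Te_l=(1-\delta_l)e_l$, and let $T=0$ on the orthogonal complement of these vectors. Then $\|Tx\|<\|x\|$ for $x\ne0$. Put $x_1=\sum_l2^{-l}e_l$.

Choose $l_0\ge1$ such that $\alpha_n\theta\le\frac12$ for $n\ge2^{l_0}$. For such $n$ and $0\le\phi\le\pi/2$, set
$$m_n(\phi)=(1-\beta_n+\beta_ne^{\mathrm i\phi})\big(\alpha_n\theta+(1-\alpha_n\theta)e^{\mathrm i\phi}\big).$$
Its argument is continuous in $\phi$ and lies in $[\phi/2,2\phi]$. Its modulus lies in $[\cos^2(\phi/2),1]$. Hence, for $l\ge l_0$, there is $\phi_l\in(0,\pi2^{-l}]$ with
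$$\sum_{2^l\le n<2^{l+1}}\arg m_n(\phi_l)=\frac\pi2.$$
Since $\sum_l2^l\phi_l^2<\infty$, we have

$$\prod_{l\ge l_0}\ \prod_{2^l\le n<2^{l+1}}|m_n(\phi_l)|>0. \tag{3.7}$$

For $l\ge l_0$ and $2^l\le n<2^{l+1}$, let $R_n$ rotate the plane $\operatorname{span}\{e_l,e_{2l}\}$ through the angle $\phi_l$, from $e_l$ toward $e_{2l}$, and fix its orthogonal complement. For $n<2^{l_0}$, put $R_n=0$. Define $T_n=R_nT$.

Then $\|T_n-T\|\to0$ and $\sum_n\|T_{n+1}-T_n\|\le1+2\sum_l\phi_l<\infty$. Each $T_n$, as well as $T$, has fixed point set $\{0\}$. So (H2) and (2.1) hold, and $\{x_n\}$ is bounded for every anchor by Lemma 2.3.

**Step 2:** We show that convergence forces the coordinates of $u$ to decay rapidly. Fix $u$ and suppose that $x_n\to q$. Constants may now depend on $u$. Since $y_n\to Tq$ and $\|x_{n+1}\|\le\|y_n\|$, we have $\|q\|\le\|Tq\|$, so $q=0$. Write $\gamma f(x_n)=\theta b_nx_n$ with $b_n\in(0,1]$. There is $N\ge2^{l_0}$ such that $b_n=1$ for $n\ge N$. Put
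$$K_n=(1-\beta_n)I+\beta_nR_n,\qquad L_n=K_n\big((1-\alpha_n\theta)R_n+\alpha_n\theta b_nI\big).$$

Let $Q$ be the orthogonal projection onto $\operatorname{span}\{e_l:l\in\Lambda\}$, where $\Lambda$ is finite, and suppose that $Q$ commutes with $R_n$. Both $\|QT-Q\|$ and $\|Q\bar A-\theta Q\|$ are at most $\sum_{l\in\Lambda}\delta_l$. Therefore (IS) gives

$$\|Qx_{n+1}-L_nQx_n-\alpha_nK_nQu\|\le M\sum_{l\in\Lambda}\delta_l. \tag{3.8}$$

If $n\ge2^{l+1}\ge N$, then $R_n$ fixes $e_l$, and (3.8) becomes
$$|\langle x_{n+1}-x_n,e_l\rangle-\alpha_n\langle u,e_l\rangle|\le M\delta_l.$$
Summing over $2^{l+1}\le n<N_l$, we obtain

$$|\langle u,e_l\rangle|\le M8^{-l}\quad\text{whenever }2^{l+1}\ge N. \tag{3.9}$$

**Step 3:** We show that such an anchor cannot cancel the starting point. Let $j$ be odd with $2^j\ge N$, and define
$$\omega_1=e_j,\qquad\rho_n=\|L_n\omega_n\|,\qquad\omega_{n+1}=L_n\omega_n/\rho_n.$$
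Since $j$ is odd, no rotation involves $e_j$ before time $2^j$. Until then $L_ne_j=\rho_ne_j$, where
$$\rho_n=(1-\beta_n)\alpha_n\theta b_n\quad(n<2^{l_0}),\qquad\rho_n=1-\alpha_n\theta(1-b_n)\quad(2^{l_0}\le n<2^j).$$
These numbers are positive and independent of $j$, and they equal $1$ for $n\ge N$.

During the block $[2^j,2^{j+1})$, the operator $L_n$ acts on $\operatorname{span}\{e_j,e_{2j}\}$ as multiplication by $m_n(\phi_j)$. So $\omega_n$ turns from $e_j$ to $e_{2j}$. It rests there until time $2^{2j}$, then turns to $e_{4j}$, and so on. By (3.7), all products of consecutive $\rho_n$ lie between two positive constants $\rho_*$ and $\rho^*$ which are independent of $j$.

At step $n$, the vectors $\omega_n$ and $\omega_{n+1}$ lie in a coordinate line or plane, with index set $\Lambda_n$, which reduces $R_n$. On this line or plane, $L_n$ is $\rho_n$ times an orthogonal mapping. By (3.8) and (3.9),
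$$\langle x_{n+1},\omega_{n+1}\rangle\ge\rho_n\langle x_n,\omega_n\rangle-M\sum_{l\in\Lambda_n}8^{-l}.$$
An index $l$ belongs to $\Lambda_n$ only if $l\ge j$ and $n<2^{l+1}$. Hence, for all $n$,
$$\|x_n\|\ge\langle x_n,\omega_n\rangle\ge\rho_*2^{-j}-M\rho^*\sum_{l\ge j}2^{l+1}8^{-l}.$$
The last sum is $O(4^{-j})$, so the right side is positive for large odd $j$. This contradicts $x_n\to0$. □

We next describe the cluster set for exceptional anchors below the threshold.

**Theorem 3.3** *Assume* (H1)–(H3), (C1), (C2) *and $\gamma k<\theta$. Let $V$ be admissible of dimension $m\ge2$, and let $u_0\in H$. There are sets $E_*,E_2,\dots,E_m\subset V$, depending only on $\bar A,\gamma f,\Omega,V,u_0$, such that $E_*$ has $\sigma$-finite $\mathcal H^{m-2}$ measure, $E_j$ has $\sigma$-finite $\mathcal H^{s_j}$ measure with*
$$s_j=m-2+\frac3{j+2},$$
*and the following holds. Let $\Gamma$ be the cluster set of a bounded sequence generated by* (IS) *with anchor $u_0+v$, where $v\in V$.*

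(a) *If $v\notin E_*$, then $\Gamma$ consists of stationary points and the objective is constant on $\Gamma$.*

(b) *If $v\notin E_j$, then $P_V\Gamma$ lies in an affine subspace of dimension $j-1$.*

*Proof* We use the notation of Lemma 2.6 and identify $V$ with $\mathbb R^m$.

**Step 1:** We prove (a). Let $E_*=\{v:\mathcal H^2(\Psi^{-1}(v))>0\}$. It has the stated size by Lemma 2.5. On a fiber of $\Psi$, (2.3) reads $|c(\xi')-c(\xi)|\le M\|\xi'-\xi\|^2$. So, for $v\notin E_*$, the set $c(\Psi^{-1}(v))$ of stationary values has Lebesgue measure zero. Step 3 of the proof of Theorem 3.1 now applies.

**Step 2:** We reduce (b) to a covering estimate. Let $X_j$ be the set of $v$ for which $\Psi^{-1}(v)$ contains a connected set $K_v$ on which $c$ is constant and which has $j+1$ affinely independent points. Put $E_j=E_*\cup X_j$. If $v\notin E_*$ and $P\Gamma$ has $j+1$ affinely independent points, then we may take $K_v=v+\kappa P\Gamma$. Hence (b) holds, and it remains to estimate $X_j$.

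Consider tuples of closed balls $U_0,\dots,U_j$ with rational centers and a common rational radius $\rho$, such that any points $\xi_i\in2U_i$, $0\le i\le j$, are affinely independent. Here $2U_i$ is the concentric ball of radius $2\rho$. There are countably many such tuples, and each $K_v$ meets all the balls of one of them. Fix a tuple, and let $X$ be the set of $v\in X_j$ for which $K_v$ meets every $U_i$. It suffices to show that $\mathcal H^{s_j}(X)<\infty$.

Put $a=(j-1)/(j+2)$, so that $s_j=m-1-a$. For small $r>0$, partition $V$ into a grid of cubes of side $r$, called $r$-cubes. The constants below do not depend on $r$.

The balls $2U_i$ are disjoint and $K_v$ is connected. Thus, for $v\in X$, the distance to the center of $U_i$ takes every value in $[\rho,2\rho]$ on $K_v$. It follows that

$$K_v\cap2U_i\ \text{ meets at least }\ \rho/(\sqrt m\,r)\ \text{ of the $r$-cubes}. \tag{3.10}$$

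For an $r$-cube $Q$, let $N(Q)$ be the number of $r$-cubes which meet $\Psi^{-1}(Q)\cap\bigcup_i2U_i$. Since $\Psi$ is Lipschitz,

$$\sum_QN(Q)\le Mr^{-m}. \tag{3.11}$$

In particular, at most $Mr^{-s_j}$ cubes satisfy $N(Q)>r^{-1-a}$.

**Step 3:** We cover the rest of $X$ by cubes of side $r^2$. Fix $Q$ with $N(Q)\le r^{-1-a}$. Call a tuple $(Q_0,\dots,Q_j)$ of $r$-cubes *incident* to $v\in X\cap Q$ if there are points $\xi_i\in K_v\cap2U_i\cap Q_i$. By (3.10), each such $v$ is incident to at least $M^{-1}r^{-(j+1)}$ tuples. At most $N(Q)^{j+1}$ tuples occur in all.

Suppose that $v,v'\in X\cap Q$ are incident to the same tuple, with points $\xi_i$ and $\xi_i'$. Apply (2.3) to the pairs $(\xi_i,\xi_i')$ and $(\xi_0,\xi_0')$, and subtract. The values of $c$ cancel, because $c$ is constant on $K_v$ and on $K_{v'}$. Since $\kappa PZ(\xi_i)=\xi_i-v$, we obtain
$$|\langle v'-v,\xi_i-\xi_0\rangle|\le Mr^2,\qquad1\le i\le j.$$
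By compactness of the balls $2U_i$, the Gram determinant of the vectors $\xi_i-\xi_0$ is bounded away from zero. Hence the projection of $v'-v$ onto their $j$-dimensional span has norm at most $Mr^2$. Also, $\|v'-v\|\le\sqrt m\,r$. Keeping $v$ and the $\xi_i$ fixed, we see that the points incident to a given tuple meet at most $Mr^{-(m-j)}$ of the $r^2$-cubes.

Choose one point of $X\cap Q$ in each $r^2$-cube which meets this set, and count incidences in two ways. The number of such cubes is at most
$$M\big(rN(Q)\big)^{j+1}r^{-(m-j)}\le Mr^{1-aj-(m-j)}N(Q).$$
By (3.11) and the identity $a(j+2)=j-1$, the sum of these numbers over $Q$ is at most
$$Mr^{-(2m-1-j+aj)}=Mr^{-2s_j}.$$

We have covered $X$ by $Mr^{-s_j}$ cubes of side $r$ and $Mr^{-2s_j}$ cubes of side $r^2$. Letting $r\to0$ gives $\mathcal H^{s_j}(X)<\infty$. □

**Corollary 3.4** *Let $H=\mathbb R^m$, $m\ge2$, and assume* (H1)–(H3), (C1) *and* (C2), *with $\gamma>0$ arbitrary. Suppose that $C$ or $f$ is bounded.*

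(1) *Outside a set of anchors of Hausdorff dimension at most $m-1$, the sequence $\{x_n\}$ converges to a stationary point of* (OP) *from every starting point.*

(2) *Outside a set of anchors of Hausdorff dimension at most $m-\frac54$, its cluster set is, for every starting point, a stationary point or a line segment of stationary points.*

*Proof* Apply Lemma 2.3 and Theorems 3.1 and 3.3 with $V=H$ and $j=2$. The cluster set is compact and connected, so it is a point or a segment whenever it lies in a line. □

For bounded $C$, the corollary covers the linear perturbations of every objective $\psi$ with Lipschitz gradient: take $\gamma f=\bar A-\psi'$ with $\gamma$ large.

The following example shows that the exponent $m-1$ in Theorem 3.1 is attained by anchors for which the iteration actually diverges.

**Example 3.1** Let $\dim H\ge2$ and $\theta_1:=\min\sigma(\bar A)\le\gamma k<\theta$. Choose orthonormal vectors $e,e'$ with $\bar Ae=\theta_1e$. Take $C=H$, $\Theta=0$, $\varphi=0$, $F=B=0$, $x_1=0$ and $\gamma f=\theta_1P_{[-e,e]}$. Fix control sequences satisfying (C1) and (C2). Let $\nu$ be normalized $\mathcal H^{m-1}$ measure on a small ball about $2\|\bar A\|e'$ in $2\|\bar A\|e'+(V_0\cap e^\perp)$, where $m=\dim V_0$. All anchors in this ball satisfy $\langle u,e\rangle=0$ and $\langle u,e'\rangle>\|\bar A\|$.

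For $j\ge0$, let $\Delta_j$ be the triangle with vertices $e$, $-e$ and
$$q_j=\tfrac12(-1)^je+4^{-j}e'.$$
These triangles decrease to $[-e,e]$. On $\Delta_0$, up to a constant,
$$g_u(se+te')=\tfrac12\langle\bar Ae',e'\rangle t^2-\langle u,e'\rangle t.$$
The derivative in $t$ is negative there, so $q_j$ is the only stationary point of $g_u$ on $\Delta_j$.

Put $T^{(0)}=P_{\Delta_0}$ and $T^{(j)}=(1-\varepsilon_j)T^{(j-1)}+\varepsilon_jP_{\Delta_j}$, where $\varepsilon_j\in(0,2^{-j})$ is chosen inductively. Then $\operatorname{Fix}(T^{(j)})=\Delta_j$. By Lemma 2.3 and Theorem 3.1(a), the iterates for the constant family $T_n=T^{(j)}$ converge to $q_j$. Choose $n_j>n_{j-1}$ such that the $n_j$-th iterate is within $1/8$ of $q_j$, except on a set of anchors of $\nu$-measure at most $2^{-j}$.

A uniform change of size $\varepsilon$ in the nonexpansive mapping changes the $n$-th iterate by at most a constant times $\varepsilon$, where the constant depends on $n$ but not on $u$. Also, $\sup_x\|T^{(l)}x-T^{(l-1)}x\|\le2\varepsilon_l$. We may therefore require all later $\varepsilon_l$ to be so small that replacing $T^{(j)}$ by $T=\lim_lT^{(l)}$ changes the $n_j$-th iterate by less than $1/8$.

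The mapping $T$ is a convex combination of all the $P_{\Delta_j}$ with positive weights, so $\operatorname{Fix}(T)=[-e,e]$. By the Borel–Cantelli lemma, for $\nu$-almost every anchor the iterates for $T_n=T$ satisfy $\|x_{n_j}-q_j\|<1/4$ for all large $j$. Since $\|q_{j+1}-q_j\|\ge1$, they diverge.

**Remark 3.1** In the examples below, $C=H$, $\Theta=0$, $\varphi=0$, $F=B=0$ and $\bar A=2I$, and $\gamma$ is large enough for $f$ to be a contraction.

(1) The potential cannot be omitted from Theorem 3.1. In $H=\mathbb C=\mathbb R^2$, take $T_n=I$, $\gamma f(x)=(2+\mathrm i)x$ and $\alpha_n=1/n$. Then
$$x_{n+1}-\mathrm iu=(1+\mathrm i/n)(x_n-\mathrm iu).$$
The sequence is bounded, and it diverges for every anchor except $u=-\mathrm ix_1$.

(2) The composite step, which is optional in [4], cannot be omitted either. In $H=\mathbb R$, take $\beta_n=0$, $T_n=-I$, $\gamma f=-4P_{[-1,1]}$, $\alpha_n\le\frac12$ and $x_1=1$. For every $|u|\le2$, induction shows that the signs of $x_n$ alternate and that $1\le|x_n|\le3$. On the other hand, under (C2) we need none of the conditions of summable variation which [4] imposes on the control sequences.

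(3) When $\gamma k<1+\mu\bar\gamma$, the iterates are bounded, $E$ is empty, and the limit is the unique solution of (OP). In the nonconvex range, we assert only that the limit is stationary. For instance, if $T_n=I$, an iteration started at any stationary point stays there.

(4) We do not know whether the exponents $s_j$ in Theorem 3.3 are optimal.
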